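# Optimal Mass-Matrix Adaptation via Gradient Variances and Epigraph Bounces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient queries an effective sample from a log-concave distribution costs when the scales of its coordinates are unknown. Let $\kappa\in[2,d]$ be the coordinate-wise condition number, which is at most the condition number achieved by the best diagonal mass matrix. Our sampler normalizes each coordinate by the standard deviation of its gradient and then lets a particle bounce under gravity on the graph of the potential. It produces $N$ effective samples with $\widetilde O(N\sqrt{\kappa d}+\kappa d)$ queries, with no dependence on the unknown scales. The best previous scale-free guarantee we know of is $\widetilde O(\kappa d)$ per sample. We also prove that every algorithm needs $\widetilde\Omega(N\sqrt{\kappa d})$ queries, even if it is given the scales and the mode. Thus, once the warm-up is amortized, gradient-variance adaptation is minimax optimal up to logarithms.

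## 1 Introduction

Gradient-based samplers for a density $\pi\propto e^{-V}$ on $\mathbb R^d$ are usually run with a diagonal mass matrix learned during a warm-up phase. The usual rule estimates the marginal variances of $\pi$. Other rules use the variances of the gradient [Tit23, TK24] or combine the two [SCC26]. To our knowledge, no rule has been proved to do as well as a sampler that is told the right scales, on a general class of non-Gaussian targets. There are two obstacles.

First, matching moments need not improve conditioning. Rescaling by marginal variances can increase the condition number even for a Gaussian [HL25].

Second, warm-up observes averages under $\pi$, whereas sampling guarantees depend on the largest curvature anywhere in space. A coordinate can look flat on almost every draw and still contain a steep wall.

Earlier work handles parts of the problem. The cost of learning covariance and Fisher preconditioners is analyzed in [HMN26, HL26]. The Gibbs sampler needs no scales at all, and Ascolani, Lavenant and Zanella [ALZ24] showed that it mixes in $\widetilde O(\kappa d)$ updates, where $\kappa$ is the coordinate-wise condition number. This leaves two questions. What does a sample cost in this class when the scales are known? Can an adaptive sampler attain that cost?

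**Contributions.** We answer both questions for the cost per effective sample.

- **A sampler governed by gradient variance.** For every smooth log-concave target, an effective sample costs $\widetilde O(\sigma\sqrt J)$ queries at stationarity. Here $\sigma^2$ bounds the covariance and $J$ is the total gradient variance. Worst-case smoothness enters only through a logarithm (Theorem 3.1).
- **Adaptation to unknown scales.** From a cold start, $N$ effective samples cost $\widetilde O(N\sqrt{\kappa d}+\kappa d)$ queries (Theorem 3.2).
- **A matching lower bound.** With known scales they still cost $\widetilde\Omega(N\sqrt{\kappa d})$ queries (Theorem 3.3). This covers all randomized algorithms, including those with dense or position-dependent mass matrices.

**Additional related work.** Appendix A discusses other sampling bounds and credits the techniques we use.

## 2 Proposed Algorithm

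A query at $x$ returns $V(x)$ and $\nabla V(x)$, and arithmetic is exact. We work with the class of [ALZ24].

**Assumption 2.1.** The potential $V$ is $C^2$, and for some diagonal $D\succ0$,
$$\partial_{ii}V(x)\le D_i,\qquad \nabla^2V(x)\succeq D/\kappa\qquad\text{for all }x,i.$$

The algorithm knows $\kappa$, a point $x_0$, and a bound $\Delta\ge V(x_0)-\min V$. It knows nothing about $D$. If some diagonal rescaling gives $V$ ordinary condition number $\kappa_*$, the assumption holds with $\kappa=\kappa_*$.

We measure output quality by the variance of Monte Carlo averages.

**Definition 2.2.** A sequence $X_1,\dots,X_N$ is an *$\eta$-effective sample* if each $X_j$ has law $\pi$ and, for every measurable $f:\mathbb R^d\to[0,1]$,
$$\operatorname{Var}\Big(\frac1N\sum_jf(X_j)\Big)\le\frac{\operatorname{Var}_\pi f}{N}+\eta .$$

Fix a diagonal mass matrix $M$ and let $U(x)=V(M^{-1/2}x)$. Let $\sigma^2I$ bound the covariance of the law proportional to $e^{-U}$. For $z=(x,y)\in\mathbb R^{d+1}$ and a thickness $\omega\in(0,1]$, define
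$$\alpha=\sqrt d/\sigma,\qquad u(z)=U(x)-\alpha y,\qquad \psi(u)=(u_+/\omega)^3,\qquad w(z)=\psi(u(z)).$$
The lifted target is the log-concave measure
$$\nu\propto e^{-\alpha y-w(z)}=e^{-U(x)}\,e^{u-\psi(u)}.\tag{1}$$
Under $\nu$, the variables $x$ and $u$ are independent, and $M^{-1/2}x$ has law exactly $\pi$. Set $T=2\sigma\sqrt{5C_K\log(d+1)}$, where $C_K$ is the absolute constant in Appendix B.1.

> **Algorithm 1 (one transition from $z$)**
> 1. With probability $1/2$, return $z$.
> 2. Draw $v\sim\mathcal N(0,I_{d+1})$ and $\tau\sim\mathrm{Unif}[0,T]$.
> 3. For time $\tau$, follow $\dot z=v$, $\dot v=-\alpha e_{d+1}$. At rate $\lambda=\langle v,\nabla w(z)\rangle_+$, *bounce*: replace $v$ by $v-2\langle v,\hat n\rangle\hat n$, where $\hat n=\nabla u/|\nabla u|$.
> 4. Return the final position.

A *run* of length $N$ and accuracy $\eta$ uses $\omega=c_0\eta/d^2$, for a small absolute constant $c_0$. It rescales its starting point and lifts it by drawing $u$ according to (1). It then iterates Algorithm 1, recording $M^{-1/2}x$ every $2\lceil96\log(2/\eta)\rceil$ transitions.

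> **Algorithm 2 (adaptive sampler)**
>
> Every run uses the current $M$ and $\sigma^2=2\kappa$. It starts from the output of its own independent Gibbs chain (Lemma B.4).
> 1. Set $M_i=M_i^0:=\partial_iV(x_0+e_i)-\partial_iV(x_0)$ and $\beta=\kappa$.
> 2. While $\beta>2$:
>    - Make $O(\log(d\kappa/\delta))$ runs of length $\lceil600\kappa/\beta\rceil$ and accuracy $\kappa^{-4}/3600$.
>    - In each run, average $\min\{(\partial_iV)^2,\,6\kappa M_i^0\}$ for every $i$. Let $\widehat F_i$ be the median over runs.
>    - Set $M_i\leftarrow\max\{M_i,\widehat F_i\}$ and $\beta\leftarrow\max\{2,\beta/2\}$.
> 3. Output a run of length $N$ and accuracy $\eta$.

**Implementation notes.** Bounce times can be drawn exactly. Along a free flight, $x$ is affine and $y$ is concave in time. Hence $w$ is convex in time, and $\lambda$ is nondecreasing. At time $s$, take the largest $h\in\{T,T/2,T/4,\dots\}$ with $h\lambda(s+h)\le1$. Run Poisson thinning on the *window* $[s,s+h]$ with the bound $\lambda(s+h)$, and repeat until a bounce occurs or time runs out. Each evaluation of $\lambda$ takes one query and $O(d)$ operations.

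**Why both ingredients matter.**

***(A) The dynamics.*** Free flight is integrated exactly, so steep walls impose no step size. We pay for bounces, whose mean rate depends only on the typical size of the gradient.

***(B) The normalizer.*** Integration by parts gives
$$F_i:=\operatorname{Var}_\pi(\partial_iV)=\mathbb E_\pi(\partial_iV)^2=\mathbb E_\pi\partial_{ii}V\in[D_i/\kappa,\,D_i].\tag{2}$$
With $M_i=F_i$, the total gradient variance is $d$ and the strong convexity constant is at least $1/\kappa$. The estimate $F_i$ can miss $D_i$ by a factor $\kappa$, but these two properties are all that the dynamics need.

## 3 Theoretical Guarantees

We first analyze a fixed mass matrix, then the adaptive sampler, and then give the lower bound. The notation $\widetilde O$ hides powers of $\log(d\kappa(2+\Delta)/(\eta\delta))$. Proofs are in Appendix B.

### 3.1 Cost for a fixed mass matrix

**Theorem 3.1.** Let $V$ be convex and $C^2$, with $e^{-V}$ integrable. Suppose $\nabla U$ is $L$-Lipschitz, and let $J=\sum_iF_i/M_i$. For $\eta\in(0,1)$, a run started from $\pi$ is an $\eta$-effective sample. Its expected number of queries is
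$$O\big(N\,\sigma\sqrt J\,\log^{7/2}(2dL\sigma^2/\eta)\big).$$

The theorem does not require strong convexity. Apart from logarithms, the cost depends only on second moments of the draws and of their gradients.

### 3.2 Adaptation to unknown scales

**Theorem 3.2.** Under Assumption 2.1, Algorithm 2, with the query cap given in Appendix B.2, outputs a sequence within total variation $\delta$ of an $\eta$-effective sample. Its expected number of queries is
$$\widetilde O\big(N\sqrt{\kappa d}+\kappa d+\kappa^{3/2}\sqrt d\big).$$
For $\kappa\le d$, this is $\widetilde O(N\sqrt{\kappa d}+\kappa d)$.

*Remark.* The choice of rule matters. Let $\Sigma$ be the covariance of $\pi$, and consider $M_i=F_i^{1-t}\Sigma_{ii}^{-t}$. The marginal-variance rule is $t=1$, and the geometric-mean rule of [SCC26] is $t=1/2$.

Take $2\le\kappa\le d$ and a Gaussian whose precision matrix has two blocks of size $d/2$. The first consists of $2\times2$ blocks with unit diagonal and off-diagonal entry $1-1/\kappa$. The second is $I-(1-1/\kappa)\frac2d\mathbf 1\mathbf 1^\top$. Assumption 2.1 holds with $D=I$. The first block gives $J\asymp\kappa^td$, and the second forces $\sigma^2\gtrsim\kappa$. So $\sigma\sqrt J\gtrsim\kappa^{(1+t)/2}\sqrt d$, and only $t=0$ gives $\sqrt{\kappa d}$.

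### 3.3 Lower bound

**Theorem 3.3.** There are absolute constants $c,C>0$ such that the following holds. Let $2\le\kappa\le d$, $\sqrt{\kappa d}\ge C\log^3(Nd)$ and $\eta\le(Nd)^{-8}$. Consider potentials that satisfy Assumption 2.1 with $D=\kappa I$ and are minimized at $0$. Suppose that on each of them, an algorithm's output is within total variation $1/10$ of an $\eta$-effective sample of size $N$. Then on one of them, its expected number of queries is at least
$$c\,N\sqrt{\kappa d}\,/\log^2(Nd).$$

Take $\eta=(Nd)^{-8}$, $\delta=1/10$ and $\sqrt{\kappa d}\le N\le d^{O(1)}$. The two theorems then show that the cost per effective sample is $\widetilde\Theta(\sqrt{\kappa d})$, whether or not the scales are known.

**Challenges in the analysis.** Random bounces permit exact simulation, but their known $L^2$ analysis loses a factor $\sqrt d$ [LW22]. We confine bounces to a layer of probability $O(\omega)$ and bound their effect in $L^1$. Shrinking the layer costs only logarithms.

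For the lower bound, Gaussian targets do not suffice, since $d+1$ queries reveal a Gaussian completely. We use a large random family of constraints, so that each new sample meets constraints that earlier samples did not.

**Comparison with earlier samplers.** Our cost per sample is the square root of the Gibbs bound of [ALZ24]. This comparison counts queries. If a model allows coordinate updates that are $d$ times cheaper than a gradient, Gibbs can be faster.

Under Assumption 2.1, the ordinary condition number can be of order $\kappa d$ even after rescaling by $D$. The bounds of [AC24, FYC23] then give $\widetilde O(\kappa d^{3/2})$ queries. A bound of the form $\sqrt{\text{condition number}}\cdot d^{\,p}$ would still lose a factor $d^{\,p}$, and would need the scales as input.

## 4 Conclusion

Gradient-variance normalization, combined with dynamics whose cost depends on that variance, attains the optimal cost per effective sample without knowledge of the scales.

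The result has limits. Our bounds do not match for $N\ll\sqrt{\kappa d}$, where the warm-up dominates. The output satisfies Definition 2.2, which is weaker than joint independence, and the algorithm needs a bound on $\kappa$. Finally, optimality is over the class in Assumption 2.1. On the smaller class with ordinary condition number $\kappa_*$ after diagonal rescaling, our bound $\widetilde O(\sqrt{\kappa_*d})$ holds, but we do not claim it is optimal.

## Appendix A. Extended related work

**Query complexity.** Recent upper bounds in terms of the ordinary condition number include [CCRZ26]. When that number is at most $2$, $O_\varepsilon(d^\varepsilon)$ queries suffice for a sample at constant accuracy [OAI26]. Theorem 3.3 shows that coordinate-wise condition number $2$ requires $\widetilde\Omega(\sqrt d)$. The high-dimensional lower bounds of [CDLLN23] use Gaussian targets.

**Reflective dynamics.** Reflection appears in slice sampling [Nea03] and the billiard walk [GP14]. Our bounce rule is that of the bouncy particle sampler [BVD18], which [VBDD17] combined with Hamiltonian flights. Lifting to the epigraph is used in [KV25].

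**Proof techniques.** Accelerated relaxation of continuous-time kinetic dynamics was proved in [CLW23, LW22], and for reflection in convex domains in [EL24]. Lemma B.2 adapts their use of a Poisson equation and Bochner's identity. The lower bound uses a locally smoothed maximum, in the manner of [GN15], and a random polytope of the kind studied in [Naz03].

## Appendix B. Theory

### B.1 Proof of Theorem 3.1

We use two published facts about a log-concave probability density proportional to $e^{-W}$ on $\mathbb R^m$.

- For $m\ge2$, its Poincaré constant is at most $C_K\log m$ times the operator norm of its covariance [Kla23].
- The variance of $W$ is at most $m$ [Ngu14; see also FMW16].

**Preliminaries.** The density of $u$ is proportional to $e^{u-\psi(u)}$. Direct integration gives
$$\nu(u>0)\le2\omega,\qquad\mathbb Eu^2\le3,\qquad\mathbb E\psi'(u)=1.$$
Therefore $\operatorname{Var}(y)\le(d+3)/\alpha^2\le4\sigma^2$, and the covariance of $\nu$ has norm at most $5\sigma^2$. So the Poincaré constant of $\nu$ is at most $T^2/4$.

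Note that $J=\mathbb E|\nabla U|^2$. Since $d=\mathbb E\langle x-\mathbb Ex,\nabla U\rangle\le\sigma\sqrt{dJ}$, we have $\alpha^2\le J$. Under $\mu=\nu\otimes\mathcal N(0,I)$, it follows that
$$\mathbb E_\mu\lambda=\frac{\mathbb E\psi'(u)\;\mathbb E\sqrt{|\nabla U|^2+\alpha^2}}{\sqrt{2\pi}}\le\sqrt J.\tag{3}$$

**Lemma B.1.** Started from $\mu$, the process $(Z_s,v_s)$ has finitely many bounces on $[0,T]$ and is stationary. For each $s$, the pair $(Z_0,Z_s)$ is exchangeable.

*Proof.* Flights and reflections preserve volume and the energy $H=\alpha y+|v|^2/2$. The joint density of an initial state and exactly $k$ bounces at times $t_1<\dots<t_k<s$ is proportional to
$$e^{-H-w(Z_0)}\prod_j\lambda(Z_{t_j},v_{t_j-})\,\exp\Big(-\int_0^s\langle v_t,\nabla w\rangle_+\,dt\Big).$$
Reverse time and negate velocities. This map preserves volume, $H$, and each factor in the product. It changes the positive part in the integral to the negative part. The two integrals differ by $w(Z_s)-w(Z_0)$, so the density is unchanged.

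Thus the law of paths with finitely many bounces is invariant under reversal. In particular, its marginal at time $s$ is dominated by $\mu$. By (3), the expected number of bounces up to time $T$ or explosion is at most $T\sqrt J$. Explosion therefore has probability zero, and the remaining claims follow from reversal. ∎

Let $K$ be the kernel of Algorithm 1. By Lemma B.1 and laziness, it is self-adjoint on $L^2(\nu)$, with $0\preceq K\preceq I$. Write $\|\cdot\|$ for $L^2$ norms and $\mathcal E(f)=\langle f,(I-K)f\rangle$. Set
$$\theta=\sqrt{2\omega}\,\big(1+\sqrt{d+1}+\alpha T/2\big).$$

**Lemma B.2.** Every bounded $f$ with $\nu(f)=0$ satisfies
$$\|f\|^2\le96\,\mathcal E(f)+32\theta^2\|f\|_\infty^2 .$$

*Proof.* **Step 1: Test functions.** For $g\in C_c^\infty(\mathbb R^{d+1})$, let
$$Ag=-\operatorname{tr}\nabla^2g+\alpha\partial_yg+\langle\nabla w,\nabla g\rangle .$$
Bochner's identity and convexity of $w$ give $\|\nabla^2g\|\le\|Ag\|$, with the Frobenius norm on matrices. The Poincaré inequality and $\|\nabla g\|^2=\langle g,Ag\rangle$ give $\|\nabla g\|\le\frac T2\|Ag\|$.

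The function $\langle\nabla w,\nabla g\rangle=Ag+\operatorname{tr}\nabla^2g-\alpha\partial_yg$ vanishes on $\{u\le0\}$. By Cauchy–Schwarz,
$$\mathbb E_\nu|\langle\nabla w,\nabla g\rangle|\le\theta\|Ag\|.\tag{4}$$

The functions $Ag$ are dense in the mean-zero subspace of $L^2(\nu)$, by the following standard argument [CFM04]. If $\varphi$ is orthogonal to all of them, elliptic regularity makes it a weak solution of $A\varphi=0$. Then $\int|\nabla(\chi\varphi)|^2d\nu=\int\varphi^2|\nabla\chi|^2d\nu$ for every cutoff $\chi$. Letting $\chi\to1$ with $\|\nabla\chi\|_\infty\to0$ shows that $\varphi$ is constant.

**Step 2: Evolution along a trajectory.** Let $p_s=\langle v_s,\nabla g(Z_s)\rangle$ and
$$R(z,v)=v^\top\nabla^2g\,v-\operatorname{tr}\nabla^2g-Ag .$$
Then $\mathbb E[R\mid z]=-Ag$ and $\|R\|^2=2\|\nabla^2g\|^2+\|Ag\|^2\le3\|Ag\|^2$.

Between bounces, $\dot p=R+\langle\nabla w,\nabla g\rangle$. At a bounce, $p$ jumps by $-2\langle v,\hat n\rangle\langle\hat n,\nabla g\rangle$. The expected total size of the jumps is
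$$T\,\mathbb E\big[2\langle v,\hat n\rangle_+^2\,|\nabla w|\,|\langle\hat n,\nabla g\rangle|\big]=T\,\mathbb E|\langle\nabla w,\nabla g\rangle| .$$
By (4),
$$p_T-p_0=\int_0^TR_s\,ds+\xi,\qquad\mathbb E|\xi|\le2T\theta\|Ag\|.$$

**Step 3: Duality.** Multiply this identity by $f(Z_0)$ and take expectations. We have $\mathbb E[f(Z_0)p_0]=0$ and $\mathbb E[f(Z_s)R_s]=-\langle f,Ag\rangle$. Hence
$$T\langle f,Ag\rangle=-\mathbb E[f(Z_0)p_T]+\int_0^T\mathbb E\big[(f(Z_0)-f(Z_s))R_s\big]ds+\mathbb E[f(Z_0)\xi].$$
Also $\|p_T\|=\|\nabla g\|$ and $\frac1T\int_0^T\|f(Z_0)-f(Z_s)\|^2ds=4\mathcal E(f)$. Cauchy–Schwarz gives
$$\langle f,Ag\rangle\le\Big(\tfrac12\|f\|+\sqrt{12\,\mathcal E(f)}+2\theta\|f\|_\infty\Big)\|Ag\|.$$
Let $Ag\to f$, rearrange, and square. ∎

**Lemma B.3.** At stationarity, one transition uses $O\big(T\sqrt J\log^2(2dL\sigma^2/\omega)\big)$ queries in expectation.

*Proof.* Condition on the initial state $(z,v)$. On the trajectory and at all look-ahead points, the speed is at most $|v|+2\alpha T$. The distance from $z$ is therefore at most $\varrho=2T(|v|+2\alpha T)$, and $|\nabla u|\le\Gamma:=|\nabla u(z)|+L\varrho$. So every rate that is evaluated is at most $\bar\lambda$, where
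$$T\bar\lambda=3\big(u(z)_++\Gamma\varrho\big)^3/\omega^3 .$$
Let $\ell=\log(2+T\bar\lambda)$. A window costs $O(\ell)$ queries to choose, and at most one expected query to thin.

Fix a flight. Let $I(s)$ be its integrated rate, and let $b_k$ be the first time at which $I$ reaches $k+1$. Consider a window $[s,s+h]$ with $I(s)\in[k,k+1)$ and $h<T$. Since $2h$ was rejected, $\lambda(s+2h)>1/(2h)$. This gives $h>1/(2\bar\lambda)$ and, by monotonicity of $\lambda$, $b_k<s+4h$.

So $b_k-s<2T$, and each such window shrinks the distance to $b_k$ by a factor of at least $4/3$. There are thus $O(\ell)$ such windows for each $k$. A window with $h=T$ is the last one of its flight.

Sum over flights, and use that the expected number of bounces equals the expected integrated rate. The expected cost is
$$O\Big(\mathbb E\Big[\ell^2\Big(1+\int_0^T\lambda\,ds\Big)\Big]\Big).$$
Since $J\le Ld$, both $\mathbb E(T\bar\lambda)^{1/3}$ and $\|\int_0^T\lambda\,ds\|$ are polynomially bounded in $P=2dL\sigma^2/\omega$. Thus $\ell$ has an exponential tail beyond $O(\log P)$. By Cauchy–Schwarz, the event $\ell>C\log P$ contributes $O(1)$ for a large enough constant $C$. On its complement, apply (3) and $T\sqrt J\gtrsim1$. ∎

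**Conclusion.** Let $f$ have mean zero and $\|f\|_\infty\le1$. Lemma B.2 gives
$$\|Kf\|^2\le\|f\|^2-\mathcal E(f)\le\tfrac{95}{96}\|f\|^2+\theta^2/3.$$
Since $K$ does not increase the supremum norm, $\|K^kf\|^2\le e^{-k/96}+32\theta^2$. This is at most $\eta$ when $k\ge96\log(2/\eta)$ and $c_0$ is small.

The covariance of $f$ at lag $2k$ is $\|K^kf\|^2$. So any two recorded values of a $[0,1]$-valued function have covariance at most $\eta$, which proves the property in Definition 2.2. Lemma B.3 gives the cost. ∎

### B.2 Proof of Theorem 3.2

Assumption 2.1 implies $M_i^0\in[D_i/\kappa,D_i]$.

**Lemma B.4.** A point within total variation $\delta$ of $\pi$ can be drawn with $\widetilde O(\kappa d)$ expected queries.

*Proof.* Rescale by $M^0$. Then $I/\kappa\preceq\nabla^2U\preceq\kappa dI$ and $\partial_{ii}U\le\kappa$. The Gaussian centered at the rescaled $x_0$ with covariance $I/(\kappa d)$ has KL divergence at most $\Delta+\frac d2\log(\kappa^2d)$ from the target.

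The main theorem of [ALZ24] states that, under Assumption 2.1, a random-scan Gibbs update contracts this divergence by the factor $1-1/(\kappa d)$. By Pinsker's inequality, $\widetilde O(\kappa d)$ updates suffice.

Each update samples from a one-dimensional density proportional to $e^{-\phi}$, with $1/\kappa\le\phi''\le\kappa$. Place the current point at $0$. Bisection finds a point $m$ within $\kappa^{-1/2}$ of the minimizer. Doubling from $\kappa^{-1/2}$ finds the first $a_\pm$ with $\phi(m\pm a_\pm)\ge\phi(m)+3$. This takes $O(\log(\kappa(2+|\phi'(0)|)))$ queries.

By convexity, $e^{\phi(m)-\phi(s)}$ is at most $e^{1/2}$ on $[m-a_-,m+a_+]$ and at most $e^{-3|s-m|/a_\pm}$ outside. It is at least $e^{-3}$ on half of that interval. So rejection sampling succeeds with constant probability.

Finally, convexity gives $\mathbb E_\pi e^{(U-\min U)/2}\le2^d$. The entropy inequality then yields $\mathbb E(U-\min U)\le2\,\mathrm{KL}+2d$ at every step. Together with $|\nabla U|^2\le2\kappa d\,(U-\min U)$ and Jensen's inequality, this bounds the expected cost of an update by $\widetilde O(1)$. ∎

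**Step 1: The invariant.** Suppose for now that all runs start from independent exact draws. We show that, with probability at least $1-\delta/4$, every stage satisfies
$$M_i^0\le M_i\le2D_i,\qquad F_i\le\beta M_i\qquad\text{for all }i.\tag{5}$$
It holds initially by (2).

Under (5), $\nabla^2U\succeq I/(2\kappa)$, so $\sigma^2=2\kappa$ is valid by the Brascamp–Lieb inequality. Also $J\le\beta d$ and $L\le\kappa d$. Theorem 3.1 therefore gives a cost of $\widetilde O(\sqrt{\kappa\beta d})$ per recorded point.

**Step 2: One stage.** Let $B_i=6\kappa M_i^0$, which lies in $[6D_i,6\kappa^2F_i]$. Let $f_i=\min\{(\partial_iV)^2,B_i\}$. Integration by parts gives
$$\mathbb E(\partial_iV)^4=3\,\mathbb E[(\partial_iV)^2\partial_{ii}V]\le3D_iF_i .$$
Since $(s-B)_+\le s^2/(4B)$, we get $\frac78F_i\le\pi(f_i)\le F_i$. The average of $f_i$ over a run of length $n=\lceil600\kappa/\beta\rceil$ has variance at most
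$$3D_iF_i/n+F_i^2/100 .$$
By Chebyshev's inequality, it exceeds $2D_i$ with probability less than $1/4$.

If $F_i>\beta M_i/2$, then $D_i\le\kappa M_i<2\kappa F_i/\beta$, so the variance is at most $F_i^2/50$. In that case the average is below $F_i/2$ with probability less than $1/4$. All other coordinates already satisfy $F_i\le\beta M_i/2$.

Taking medians, and a union bound over coordinates and stages, proves (5).

**Step 3: Total cost.** A stage costs $\widetilde O\big((\kappa/\beta)\sqrt{\kappa\beta d}\big)\le\widetilde O(\kappa^{3/2}\sqrt d)$. There are $O(\log(2\kappa))$ stages and $\widetilde O(1)$ Gibbs chains. The last run costs $\widetilde O(N\sqrt{\kappa d})$. Let $\bar Q$ be the resulting explicit bound on the expected cost incurred while (5) holds. We cap the algorithm at $4\bar Q/\delta$ queries.

Choose the accuracy in Lemma B.4 so that all starting points couple to exact draws except with probability $\delta/4$. By Markov's inequality, the cap adds at most $\delta/4$ to the failure probability. The expected cost, including failures, is at most $\bar Q+(\delta/2)(4\bar Q/\delta)=3\bar Q$.

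For each final $M$ satisfying (5), the ideal last run is $\eta$-effective. A mixture of such runs is also $\eta$-effective, because they all have marginals $\pi$. ∎

### B.3 Proof of Theorem 3.3

**Proof overview.** We hide a Poisson family of linear constraints. A query clears a region of constraint space with expected intensity $O(1)$. A valid output identifies an empty region of intensity $\Omega(Nn)$, where $n$ is about $\sqrt{\kappa d}$.

**Step 1: Construction.** Let $\zeta$ be a standard normal variable with density $\varphi$. Set
$$r^2=12\log(Nd),\qquad p=\Pr(|\zeta|>r),\qquad n=\frac{c_1\sqrt{\kappa d}}{r^4},\qquad b=\frac1{nr},\qquad G=C_2nr .$$
We choose the absolute constants in the order $C_2$ large, $c_1$ small, $C$ large. Then $\max\{r^2,1800\}\le n\le c_1d/r^4$.

We use the Gaussian hazard bound $\varphi(s)/\Pr(\zeta>s)\le s+1/s$. It implies $p\ge\varphi(r)/r\ge e^{-r^2/2}/(3r)$.

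Let $\mathcal A$ be a Poisson process on $\mathbb R^d$ with intensity $\Lambda=(n/p)\,\mathcal N(0,I/d)$. Call $\mathcal A$ *good* if $|\mathcal A|\le2n/p$ and every $a\in\mathcal A$ satisfies
$$\|a\|_\infty\le2r/\sqrt d,\qquad|a|\le1+r^{-2}.$$
Since $n/p\le e^{r^2}$ and $d\ge r^6/c_1$, Poisson and Gaussian tail bounds show that $\mathcal A$ is good with probability at least $0.95$.

For $q=\lceil r^2\rceil$ and $y\in\mathbb R^m$, define
$$S(y)=\min_t\Big\{t+\frac bq\sum_j\Big(\frac{(y_j-t)_+}b\Big)^q\Big\}.$$
At the minimizer, the numbers $k_j=(y_j-t)_+/b$ satisfy $\sum_jk_j^{q-1}=1$. This gives the following properties.

- $S$ is convex, and it is $C^2$ by the implicit function theorem. Its derivatives are $\partial_jS=k_j^{q-1}\in[0,1]$.
- $|S(y)-\max y|\le b$, and entries below $\max y-b$ can be deleted without changing $S$ near $y$.
- $\nabla^2S\preceq\frac qb\operatorname{diag}(k_j^{q-2})$, and $\sum_jk_j^{q-2}\le m^{1/(q-1)}$ by Hölder's inequality.

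Write $\rho(x)=|x|/\sqrt d$, and define
$$V(x)=\tfrac12|x|^2+G\,S\big(r/2,\ r\rho(x),\ (\pm\langle a,x\rangle)_{a\in\mathcal A}\big).$$
The radial entry contributes only where $\rho\ge1/3$, and there its Hessian is at most $(3r/d)I$. Hence $V$ is $C^2$, is minimized at $0$, and satisfies $\nabla^2V\succeq I$.

For good $\mathcal A$, we have $m^{1/(q-1)}\le e$, so
$$\partial_{ii}V\le1+G\Big(\frac{eq}b\cdot\frac{4r^2}d+\frac{3r}d\Big)\le1+O\Big(\frac{C_2n^2r^6}d\Big)\le\kappa .$$
Thus Assumption 2.1 holds with $D=\kappa I$.

**Step 2: Typical draws avoid all constraints.** Fix a good $\mathcal A$, and let $\gamma=\mathcal N(0,I_d)$. Let $\Theta$ be the cone of points $x$ with $|\langle a,x\rangle|\le r\rho(x)$ for all $a\in\mathcal A$.

Šidák's inequality [Sid67] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $(r-1/r)/|a|\ge r-2/r$ and $\Pr(|\zeta|>r-2/r)\le e^3p$,
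$$\gamma\big(|\langle a,x\rangle|\le r-1/r\ \text{ for all }a\in\mathcal A\big)\ge(1-e^3p)^{2n/p}\ge e^{-4e^3n}.$$
Such a point lies in $\Theta$ unless $\rho<1-r^{-2}$. That event has measure at most $e^{-d/(4r^4)}\le e^{-n/(4c_1)}$. Therefore $\gamma(\Theta)\ge e^{-C_1n}$, with $C_1=4e^3+1$.

On $\Theta\cap\{\rho\le2\}$ we have $S\le2r+b$, while $S\ge0$ everywhere. Radius and direction are independent under $\gamma$, so
$$\frac{d\pi}{d\gamma}\le2e^{C_1n+G(2r+b)}\le e^{d/100}.\tag{6}$$
In particular, $\pi(\rho<1/2)\le e^{-d/4+d/100}\le e^{-d/5}$.

For $x\ne0$, define
$$\mathcal C(x)=\{a:|\langle a,x\rangle|>(r+1/r)\rho(x)\}.$$
The hazard bound gives $n/5\le\Lambda(\mathcal C(x))\le n$.

Condition $X\sim\pi$ on a radius $\rho\ge1/2$. The largest entry of $S$ equals $r\rho$ on $\Theta$, and it exceeds $(r+1/r)\rho$ whenever $\mathcal C(X)$ meets $\mathcal A$. Hence, for $C_2=4(C_1+1)$,
$$\Pr\big(\mathcal C(X)\cap\mathcal A\ne\emptyset\mid\rho\big)\le\exp\big(C_1n+2Gb-G/(2r)\big)\le e^{-n}.\tag{7}$$

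**Step 3: An effective sample identifies a large empty region.** Let $X,X'$ be independent draws from $\pi$. By (6), the cosine of their angle exceeds $1/2$ in absolute value with probability at most $2e^{-d/8+d/100}$.

Consider two jointly normal standard variables whose correlation is at most $1/2$ in absolute value. Their sum and difference have variance at most $3$. So both variables exceed $r$ in absolute value with probability at most $4e^{-2r^2/3}$. It follows that
$$\mathbb E\,\Lambda\big(\mathcal C(X)\cap\mathcal C(X')\big)\le n\big(12re^{-r^2/6}+2e^{-d/9}\big)\le n/N .$$

Now let $X_1,\dots,X_N$ be $\eta$-effective. Put $f_a(x)=\mathbf 1\{a\in\mathcal C(x)\}$ and $Y(a)=\sum_jf_a(X_j)$. Definition 2.2 gives
$$\mathbb E\int Y^2\,d\Lambda\le\int\big(N^2\pi(f_a)^2+N\pi(f_a)+N^2\eta\big)\,\Lambda(da)\le3Nn ,$$
where the last term uses $\eta\le p/N$.

Also $\int Y\,d\Lambda\ge Nn/5$. By Markov's inequality and Cauchy–Schwarz, the set $\mathcal U=\bigcup_j\mathcal C(X_j)$ has $\Lambda(\mathcal U)\ge Nn/300$ with probability at least $3/4$. Combining this with (7) and a union bound over $j$, the event
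$$\Lambda(\mathcal U)\ge Nn/300\quad\text{and}\quad\mathcal U\cap\mathcal A=\emptyset\tag{8}$$
has probability at least $0.74$.

**Step 4: A query explores little.** We strengthen the oracle. It maintains an explored region $\mathcal R$ and reveals every point of $\mathcal A$ in it. A query at $0$ needs no exploration.

At a query $x\ne0$, the oracle lowers a level $\ell$ from infinity, exploring $\{a:|\langle a,x\rangle|\ge\ell\}$. It pauses when it finds a previously unseen point of $\mathcal A$ or reaches $\max\{r/2,r\rho(x)\}$. Call this level $\ell^*$. It then continues down to $\ell^*-b$.

Every unrevealed entry of $S$ is now more than $b$ below the largest entry. So the revealed points determine $V$ near $x$. The final level is a stopping time for the sweep. Therefore, conditionally on everything revealed, $\mathcal A\setminus\mathcal R$ remains Poisson with intensity $\Lambda$ restricted to the complement of $\mathcal R$.

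The intensity newly explored before the pause is dominated by an $\mathrm{Exp}(1)$ variable. For the remainder, put $s=\ell^*/\rho(x)\ge r$ and $s'=s(1-2b/r)\ge r-2b$. Since $b/\ell^*\le2b/r$, the remaining intensity is at most
$$\frac np\Pr(s'\le|\zeta|\le s)\le\frac np\cdot\frac{8b}r\,s'\varphi(s')\le\frac{8nb}p\,e^{2br}\varphi(r)\le8e^{2/n}\le9 .$$
Here we used that $t\varphi(t)$ decreases for $t\ge1$. So each query increases $\mathbb E\Lambda(\mathcal R)$ by at most $10$.

**Step 5: Conclusion.** Suppose the algorithm uses at most $Q$ expected queries on every admissible potential. Stop it before it exceeds $20Q$ queries. By (8) and Markov's inequality, its output satisfies (8) with probability at least
$$0.95\,(0.74-0.1-0.05)>1/2 .$$

Condition on the transcript of the strengthened oracle and on the algorithm's randomness. The set $\mathcal U\setminus\mathcal R$ then avoids $\mathcal A$ with probability $e^{-\Lambda(\mathcal U\setminus\mathcal R)}$. Hence, with probability at least $1/2-e^{-3}>0.45$,
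$$\Lambda(\mathcal R)\ge Nn/300-3\ge Nn/600 .$$
Step 4 gives $\mathbb E\Lambda(\mathcal R)\le200Q$. Therefore
$$Q=\Omega(Nn)=\Omega\big(N\sqrt{\kappa d}/\log^2(Nd)\big).\qquad∎$$
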